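\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corr}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cD}{\mathcal{D}}
\title{The transportation problem in the plane in almost linear time,
for every power of the distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A primal-dual method for the transportation problem must locate the arcs
on which the dual constraints are nearly tight. For points in the plane,
Kaijser gave criteria which exclude whole regions from this search. He
applied them to the Euclidean distance and its square, but proved no bound
on the work that remains.

We show that the nearly tight arcs can always be described, and found, in
almost linear time. This holds for the cost $|p-q|^r$ for every fixed $r>0$,
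and for every analytic cost with nonsingular mixed Hessian. As a consequence,
a problem with $N$ points and integer masses at most $U$ can be solved
deterministically to accuracy $\varepsilon$ in time
$N(N/\varepsilon)^{o(1)}\log(2U)$. For even integers $r$ and polynomially
bounded integer data, an exact solution takes time $N^{1+o(1)}$.
For $r>2$ the weighted Voronoi diagrams on which earlier methods rely can
have quadratic size, and our description has no analogue in three dimensions.

\medskip\noindent
{\bf Mathematics Subject Classification}: Primary 90C08;
Secondary 68U05, 49Q22.
\end{abstract}

\section{Introduction.}

Let $X$ be a set of sources and $Y$ a set of sinks in the plane, and put
$N=|X|+|Y|$. Each source has a supply and each sink a demand. These are
positive integers not exceeding $U$, and the supplies and the demands both
add up to $W$. Sending one unit from $p$ to $q$ costs $c(p,q)$.
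A \emph{complete transportation plan} is a nonnegative matrix whose row sums
are the supplies and whose column sums are the demands. We look for a cheapest
one. For $c(p,q)=|p-q|^r$, $r\ge1$, this amounts to computing the Kantorovich
(or Wasserstein) distance of order $r$.

Atkinson and Vaidya \cite{AV} solved the case $r=1$ in roughly $N^{2.5}$ steps.
Kaijser \cite{Kai} studied the search for admissible arcs in the primal-dual
algorithm. His main result, Theorem 4 of \cite{Kai}, holds for an arbitrary
cost and shows that one admissible arc excludes a whole ``hyperbolic set''
from the search. He gave stopping criteria for $r=1$ and $r=2$ and expected a
running time of about $N^2$. Schmitzer's shielding neighbourhoods \cite{Sch}
use the same inequality.

Bounds of this order have been proved by means of dynamic weighted nearest
neighbour searching \cite{AES,KMRSS}. Up to logarithmic factors, the
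transportation problem can be solved exactly in time $N^2$ \cite{AFPVX,ACX}.
For unit masses, accuracy $\varepsilon$ is reached in time
$N^{3/2}\log(1/\varepsilon)$, and the same exponent is attained for exact
solutions on bounded integer coordinates \cite{SA,Sha}. For $r=2$ and points
filling a grid, the almost linear flow algorithms of \cite{CKL,BCK} also give
the exponent $3/2$ \cite{JP}. Approximation schemes such as \cite{FL,LR} have a
smaller exponent of $N$, but they depend polynomially on $1/\varepsilon$.
We know of no published worst-case bound below $N^{3/2}$, for any $r$, when
$1/\varepsilon$ is a large power of $N$.

Other powers than $r=1,2$ present an additional obstacle. The bounds of
\cite{ACX} are stated for all integer powers, but the polylogarithmic search
structure of \cite{KMRSS} presupposes weighted Voronoi diagrams of about linear
size. We shall see that these diagrams can have quadratic size for every $r>2$.
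In the regularity theory of optimal transport, disconnected Voronoi cells are
associated with the failure of the Ma--Trudinger--Wang condition
\cite{MTW,Loe}. The closest result known to us in which a quadratic diagram is
circumvented is the recent near-linear algorithm for closest red--blue pairs
and spanning trees in $\mathbb R^3$ \cite{EMST}. We do not use that result.

This paper has three aims. The first is to replace Kaijser's exclusion
criterion by a description of all level sets of the slack, of almost linear
size. We obtain it for every $r>0$ and for every nondegenerate analytic cost,
with no curvature condition and no assumption on the positions of the points.
The second is to deduce an almost linear algorithm for all these costs.
The third is to show that such a description is special to the plane.

Our description consists of complete bipartite graphs. Their use for
compressing flow problems goes back to Feder and Motwani \cite{FM}, and
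in \cite{CCCK} it is combined with almost linear flow algorithms to find
geometric maximum matchings. The main new step is in Sections 4--6.

We proceed as follows. Section 2 fixes the terminology and states the results.
Section 3 treats bilinear costs. Section 4 contains a counting lemma, from
which we derive an exclusion criterion in Section 5. In Section 6 we bring an
analytic cost into the form required by this criterion. Sections 7 and 8
construct the level sets, and Section 9 presents the algorithm.
Section 10 contains two examples and Section 11 a summary.

\section{Terminology and statement of the results.}

We fix a cost of one of the following two kinds.
\begin{itemize}
\item[(A)] $c(p,q)=|p-q|^r$ with $r>0$. We scale the points so that
$\diam(X\cup Y)\le1$.
\item[(B)] $c$ is real-analytic near a fixed compact set
$\Omega\subset\mathbb R^2\times\mathbb R^2$, the matrix $D_pD_qc$ is
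nonsingular on $\Omega$, and $X\times Y\subset\Omega$. We normalize $c$ so that
$0\le c\le1$ on $\Omega$.
\end{itemize}
Implied constants depend only on $c$ and $\Omega$. We count real arithmetic
operations, comparisons, and evaluations of $c$, of $D_pD_qc$ and of elementary
functions. Rounding is done by binary search.

A pair $(p,q)\in X\times Y$ is an \emph{arc}. Given dual variables
$\alpha,\beta$, its \emph{slack} is
\[ s(p,q)=c(p,q)-\alpha(p)-\beta(q). \]
The dual variables will always be \emph{feasible}, that is, $s\ge0$.
An arc is \emph{admissible} if its slack is zero. The \emph{cross-difference}
\[ \gamma(p,p';q,q')=c(p,q)-c(p',q)-c(p,q')+c(p',q') \]
does not change if $c$ is replaced by $s$. In this notation Kaijser's theorem
says that $s(p,q)\ge s(p,q')+\gamma(p,p';q,q')$ whenever $(p',q')$ is
admissible.

A \emph{box} is a set $A\times B$ with $A\subset X$ and $B\subset Y$.
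Its \emph{size} is $|A|+|B|$. Its \emph{oscillation} is the maximum of
$|\gamma(p,p';q,q')|$ over $p,p'\in A$ and $q,q'\in B$.
A \emph{bound} for the box is a number $t>0$ such that $s\le t$ on it.

\begin{thm}
Let $L\ge\log_2N$ be sufficiently large and put $\tau=2^{-L}$. There is a
number $\Lambda=2^{O(\sqrt L\log L)}$ with the following property.
Given dual variables with $0\le s\le t_0$, where $1\le t_0\le2^{3L}$, one can
compute boxes $A_i\times B_i$ with bounds $t_i\le t_0$ such that every arc
$(p,q)$ lies in a box with
\[ t_i\le\Lambda\max\{s(p,q),\tau\}. \]
The computation is deterministic. Its running time and the total size of the
boxes are $N2^{O(L/\log L)}$.
\end{thm}

\noindent{\bf Remark.} For every $\lambda\ge\tau$, the boxes with
$t_i\le\Lambda\lambda$ contain all arcs of slack at most $\lambda$, and no arc
of slack above $\Lambda\lambda$. In particular, if all nonzero slacks lie
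between $N^{-O(1)}$ and $N^{O(1)}$, then all admissible arcs, and hence all the
exclusion sets of \cite{Kai}, are determined exactly in time $N^{1+o(1)}$.

\begin{thm}
For a cost of kind (A) or (B) and $0<\varepsilon<1$, one can compute an integer
complete transportation plan and feasible dual variables whose values differ by
at most $\varepsilon W$, deterministically and in time
$N(N/\varepsilon)^{o(1)}\log(2U)$.
\end{thm}

In the following corollary the points are not assumed to be scaled.

\begin{corr}
Let $c(p,q)=|p-q|^r$.

(a) If $r$ is an even integer and the coordinates are integers in $[0,\Delta]$,
then an optimal plan can be found in time $N(N\Delta U)^{o(1)}$.

(b) For every $r>0$ and arbitrary positions, a plan of at most $1+\varepsilon$
times the optimal cost can be found in time $N(NU/\varepsilon)^{o(1)}$.
\end{corr}

We begin by observing that small oscillation is as good as small slack.

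\begin{lem}
If $A\times B$ has oscillation at most $\omega$, then one can find in linear
time a sub-box with bound $6\omega$ which contains all arcs of $A\times B$
of slack at most $\omega$.
\end{lem}
{\bf Proof.} Fix $(p_0,q_0)\in A\times B$, and put $f(p)=s(p,q_0)$ and
$g(q)=s(p_0,q)-s(p_0,q_0)$. Then $|s-f-g|\le\omega$. Since $s\ge0$, the minima
$f_*,g_*$ satisfy $f_*+g_*\ge-\omega$. Keep the sources with
$f(p)+g_*\le2\omega$ and the sinks with $f_*+g(q)\le2\omega$. No arc with
$s\le\omega$ is lost, and on the sub-box
$f+g\le4\omega-f_*-g_*\le5\omega$. Q.E.D.

\section{Bilinear costs.}

\begin{lem}
Let $\kappa>0$ be small, and let $\sigma\ge0$ on $A\times B$ satisfy
\[ \sigma(p,q)=f(p)+g(q)+\langle P(p),Q(q)\rangle+O(\kappa^3), \]
where the numbers $f(p),g(q)$ and the vectors $P(p),Q(q)\in\mathbb R^2$ are
given, and $|P|,|Q|=O(1)$. In time $\kappa^{-O(1)}(|A|+|B|)$ one can cover the
arcs with $\sigma\le\kappa^3$ by sub-boxes of total size $O(|A|+|B|)$ on which
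$\sigma$ has oscillation $O(\kappa)$.
\end{lem}
{\bf Proof.} Group the sources by rounding $P$ to a grid of side $\kappa^3$,
and represent each group by a member with least $f$. Treat the sinks likewise.
If $\sigma(p,q)\le\kappa^3$, then the arc between the representatives has
$\sigma\le C\kappa^3$, for a suitable constant $C$. Let $Z$ be the graph of all
arcs between representatives with $\sigma\le C\kappa^3$. It has
$\kappa^{-O(1)}$ vertices, which we identify with their vectors, and we write
$Z(\cdot)$ for neighbourhoods. It suffices to cover $Z$ by boxes of oscillation
$O(\kappa)$, using each vertex $O(1)$ times, and then to replace the
representatives by their groups. Since $\sigma\ge0$,
\begin{equation}\label{mono}
\langle P'-P,Q'-Q\rangle\ge-O(\kappa^3)
\quad\text{if }(P,Q),(P',Q),(P,Q')\in Z.
\end{equation}

Call $P\in Z(Q)$ a \emph{corner} of $Q$ if no two points of $Z(Q)$, both at
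distance at least $\kappa$ from $P$, subtend an angle of at least $3\pi/4$
at $P$. By an argument of Szekeres, a set of corners with mutual distances at
least $\kappa$ has at most 16 elements. Indeed, divide the directions $[0,\pi)$
into four equal sectors, and record for each element the sectors in which it
sees another element. If $P$ sees $P'$ in some sector, then $P'$, being a
corner, sees nothing in that sector. Hence all the records are different.

Thus the corners of $Q$ meet $O(1)$ squares of a grid of side $\kappa$.
For each square, form the box consisting of the sources in it and the sinks
which have a corner in it. Do the same with sources and sinks exchanged.
These boxes are as required.

Let $(P,Q)\in Z$ be an arc not yet covered. There are unit vectors $d_1,d_2$
pointing from $P$ to points of $Z(Q)$ at distance at least $\kappa$, and making
an angle of at least $3\pi/4$. There are corresponding vectors $e_1,e_2$ at $Q$.
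By (\ref{mono}), $\langle d_i,e_j\rangle\ge-O(\kappa)$ for all $i,j$.
The unit vectors $e$ which satisfy these two inequalities form a circular arc
of length $\pi-\angle(d_1,d_2)+O(\kappa)\le\pi/4+O(\kappa)$, together with a
second arc only if $\angle(d_1,d_2)\ge\pi-O(\kappa)$. The second arc must be
present, because $e_1,e_2$ do not both fit into the first. With $d=d_1$ we get
$d_2=-d+O(\kappa)$ and $\{e_1,e_2\}=\{\pm d^\perp+O(\kappa)\}$.
Applying (\ref{mono}) again, we obtain for all $P'\in Z(Q)$
\begin{equation}\label{strip}
|\langle P'-P,d^\perp\rangle|=O(\kappa^2+\kappa|P'-P|)=O(\kappa\diam Z(Q)).
\end{equation}

Let $\Pi$ be the orthogonal projection onto $d$, and give the arc the label
$(\Pi,\,P-\Pi P,\,\Pi Q)$. By (\ref{strip}), $d$ agrees up to sign and
$O(\kappa)$ with the direction of a fixed diametral pair $P_1,P_2$ of $Z(Q)$,
and $P-\Pi P=P_1-\Pi P_1+O(\kappa)$. So all labels at $Q$ agree up to
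$O(\kappa)$. By symmetry the same holds at $P$. Divide the space of labels into
cubes of side $\kappa$, and for each cube form the box spanned by the endpoints
of its arcs. Each vertex is used $O(1)$ times. If $\Pi$ is taken from any label
in the cube, then $(I-\Pi)(P-P')$ and $\Pi(Q-Q')$ are $O(\kappa)$ throughout
the box. Hence $\langle P-P',Q-Q'\rangle=O(\kappa)$ there. Q.E.D.

\section{A counting lemma.}

Let $R\ge2$ be an integer, to be determined by the cost in Section 6.
Let $a$ be a sufficiently large integer, and put
\begin{equation}\label{par}
w=2R+3,\qquad m=a^{R+4},\qquad K=a^m,\qquad D=8(4w)^m .
\end{equation}
Implied constants never depend on $a$. Note that $D=K^{O(1/\log a)}$.

The \emph{intervals of level $i$} are the parts of the partition of $[0,1]$
into $a^i$ equal intervals. Each has $a$ \emph{children} of level $i+1$.
Suppose that every $p\in A$ has a coordinate $x(p)\in[0,1]$ and every $q\in B$
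a coordinate $y(q)\in[0,1]$. Let $I_i(p)$ and $J_i(q)$ be the intervals of
level $i$ containing these coordinates. We say that a point lies in an interval
if its coordinate does. A graph $M\subset A\times B$ is \emph{spread} if no
vertex has two neighbours in the same interval of level $m$.

\begin{lem}
Let $M$ be spread and $|M|>D(|A|+|B|)$. Then there are intervals $I,J$ of
levels $i,j<m$, sources $p_1,\dots,p_w$ in different children of $I$, and sinks
$q_1,\dots,q_w$ in different children of $J$, such that for all $\mu,\nu$
the source $p_\mu$ has a neighbour in $J_{j+R+1}(q_\nu)$ and the sink $q_\nu$
has a neighbour in $I_{i+R+1}(p_\mu)$.
\end{lem}
{\bf Proof.} By repeatedly deleting vertices of degree at most $D$ we may
assume that all degrees exceed $D$. We shall count triples $(e,i,j)$ with
$e\in M$ and $0\le i,j<m$.

Fix a sink $q$, with neighbourhood $M(q)$. Call a child of an interval
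\emph{heavy} if it holds at least the fraction $a^{-2}$ of the points of $M(q)$
in that interval. Call level $i$ \emph{rich} for $p\in M(q)$ if $I_i(p)$ has at
least $w$ heavy children. Call it \emph{special} if it is rich or if
$I_{i+1}(p)$ is not heavy. Put $\ell=m/\log_2a$.

Since $M$ is spread, $p$ is determined by its sequence of intervals. Once the
set of special levels is given, there are at most $a$ choices at a special
level and fewer than $w$ at any other. So at most
$2^ma^\ell w^m=D/8$ points of $M(q)$ have $\ell$ or fewer special levels.
For a uniformly random $p\in M(q)$, the child $I_{i+1}(p)$ fails to be heavy
with probability at most $1/a$. By Markov's inequality this happens at more than
$\ell/2$ levels with probability at most $2m/(a\ell)\le1/8$. Hence at least
three quarters of the points of $M(q)$ have at least $\ell/2$ rich levels.

The same holds with sources and sinks exchanged. Call $((p,q),i,j)$ \emph{rich}
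if $i$ is rich for $p\in M(q)$ and $j$ is rich for $q\in M(p)$. At least half of
the edges have $\ell/2$ rich levels on both sides, so there are at least
$|M|\ell^2/8$ rich triples.

Next fix $q$ and $j$. The \emph{colour} $\chi(p)$ of $p\in M(q)$ is the set of
those subintervals of $J_j(q)$ of level $j+R+1$ which contain a neighbour
of $p$. There are at most $2^{a^{R+1}}$ colours. Call $((p,q),i,j)$
\emph{bad at $q$} if some heavy child of $I_i(p)$ contains no point of $M(q)$
of colour $\chi(p)$. For uniformly random $p\in M(q)$, the chain rule for mutual
information gives
\[ \sum_{i=0}^{m-1}\mathbf I\big(\chi(p);I_{i+1}(p)\mid I_i(p)\big)
   \le\mathbf H(\chi(p))\le a^{R+1}. \]
The $i$th term is the expected relative entropy of the law of $I_{i+1}$ given
$(I_i,\chi)$ with respect to its law given $I_i$. In the bad case the first law
vanishes on a child to which the second gives mass at least $a^{-2}$. The
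relative entropy is then at least $-\ln(1-a^{-2})\ge a^{-2}$. Thus at most
$a^{R+3}|M(q)|$ pairs $(p,i)$ are bad for the given $q$ and $j$.

Define badness at $p$ symmetrically. Altogether there are at most
$2ma^{R+3}|M|=2m^2|M|/a$ bad triples, which is less than $|M|\ell^2/8$ when
$a$ is large. Take a rich triple $((p,q),i,j)$ which is not bad, and put
$I=I_i(p)$, $J=J_j(q)$. In $w$ heavy children of $I$ choose points
$p_\mu\in M(q)$ with the colour of $p$. Choose $q_\nu\in M(p)$ in the same way.
Since $q_\nu$ is a neighbour of $p$, the interval $J_{j+R+1}(q_\nu)$ belongs to
$\chi(p)=\chi(p_\mu)$. The other assertion is symmetric. Q.E.D.

\section{An exclusion criterion of fourth order.}

Kaijser's criterion cancels the unknown dual variables by means of a
cross-difference. We shall use an average of cross-differences, which also
cancels all terms that are affine in one of the two coordinates. For a
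polynomial $F$, let $\|F\|$ be the maximum of $|F|$ on $[0,1]^2$.

\begin{lem}
Let $\sigma\ge0$ on $A\times B$, and suppose that $\sigma(p,q)$ differs by at
most $\eta$ from
\begin{equation}\label{model}
f_0(p)+f_1(p)\,y(q)+g_0(q)+g_1(q)\,x(p)+F(x(p),y(q)),
\end{equation}
where $f_0,f_1,g_0,g_1$ are arbitrary functions and $F$ is a polynomial of
degree at most $R$ in each variable. If $\sigma\le\eta$ on a spread graph with
more than $D(|A|+|B|)$ edges, then $\|F_{xxyy}\|=O(K^{2R+5}\eta)$.
\end{lem}
{\bf Proof.} Apply Lemma 3, number the points by increasing coordinate, and put
\[ \Gamma=|I|^2|J|^2\sup_{I\times J}|F_{xxyy}|. \]
Let $p=p_\mu$ and $q=q_\nu$ with $1<\mu,\nu<w$. The source $p$ has a neighbour
in $J$ whose coordinate is within $a^{-R-1}|J|$ of $y(q)$. It also has
neighbours in $J$ on both sides of $y(q)$, namely in the children containing
$q_1$ and $q_w$. Hence there is a random neighbour $\tilde q$ of $p$, taking at
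most two values in $J$, such that $y(\tilde q)$ has mean $y(q)$ and variance at
most $a^{-R-1}|J|^2$. Choose independently a random neighbour $\tilde p$ of $q$
with the corresponding properties, and consider
\[ \mathbf E\,[\sigma(p,q)+\sigma(\tilde p,\tilde q)
     -\sigma(p,\tilde q)-\sigma(\tilde p,q)]. \]
This is at least $\sigma(p,q)-2\eta$. The first four terms of (\ref{model})
contribute zero to it. By Taylor's formula in each variable, $F$ contributes at
most the product of the two variances and $\sup_{I\times J}|F_{xxyy}|$.
Therefore
\begin{equation}\label{small}
0\le\sigma(p_\mu,q_\nu)\le a^{-2R-2}\Gamma+6\eta .
\end{equation}

Now use only the $R+1$ even values of $\mu$ and of $\nu$. The coordinates are
then separated by at least $|I|/a$ and $|J|/a$ respectively. Let $\Phi$ be the
polynomial of degree at most $R$ in each variable which interpolates the values
(\ref{model}) on this grid. The interpolant of each of the first four terms is
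affine in $x$ or in $y$, and that of the last is $F$. Hence
$\Phi_{xxyy}=F_{xxyy}$. The second derivatives of the Lagrange basis polynomials
are $O(a^R|I|^{-2})$ on $I$ and $O(a^R|J|^{-2})$ on $J$. So (\ref{small}) gives
\[ \Gamma\le O(a^{2R})\,(a^{-2R-2}\Gamma+7\eta). \]
For large $a$ it follows that $\Gamma=O(a^{2R}\eta)=O(K\eta)$. Since
$|I|,|J|\ge1/K$, we have $F_{xxyy}=O(K^5\eta)$ on $I\times J$. Passing from
$I\times J$ to the unit square increases the maximum of such a polynomial by a
factor $O(K^{2R})$. Q.E.D.

\section{Analytic costs on boxes of very small slack.}

We need the following known fact, called Taylor domination. The method is
Bautin's; see \cite{Yom}.

\medskip\noindent
{\it Let $\sum_n a_n(\lambda)z^n$ be real-analytic in $(\lambda,z)$ near
$\Sigma\times\{0\}$, where $\Sigma$ is compact. Then there are $R$ and $C$ such
that, for all $\lambda$ in a neighbourhood of $\Sigma$,}
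\begin{equation}\label{dom}
|a_n(\lambda)|\le C^n\max_{l\le R}|a_l(\lambda)|,\qquad n>R .
\end{equation}
For completeness we recall the argument. Complexify near a point of $\Sigma$.
The ring of holomorphic germs is Noetherian, so the ideal generated by all the
$a_n$ is generated by some $a_0,\dots,a_R$. By Cartan's division theorem with
bounds \cite[Chapter II, Section D]{GR}, a bounded holomorphic function on a
fixed neighbourhood whose germ lies in this ideal equals $\sum_{l\le R}b_la_l$
on a smaller fixed neighbourhood, where the $|b_l|$ are at most a constant times
the supremum of its modulus. Cauchy's estimates bound the supremum of $|a_n|$
exponentially in $n$. Finitely many such neighbourhoods cover $\Sigma$.

\medskip
Let $A$ and $B$ have diameters $h,k>0$, attained by $p_0,p_1$ and by $q_0,q_1$.
Put $u=(p_1-p_0)/h$ and $v=(q_1-q_0)/k$. We use the coordinates
\[ x(p)=\langle p-p_0,u\rangle/h\in[0,1],\qquad
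   y(q)=\langle q-q_0,v\rangle/k\in[0,1]. \]
Let $\cD_1f(p)=f(p)-(1-x(p))f(p_0)-x(p)f(p_1)$. Define $\cD_2$ in the same way
in the variable $q$, and put $\cD=\cD_1\cD_2$. This operator annihilates the
first four terms of (\ref{model}). It acts on functions of $(x,y)$ by the same
formulas, with the nodes $0$ and $1$.

\begin{lem}
Let $c$ be analytic near a compact set $\Omega$ on which $D_pD_qc$ is
nonsingular. There is an integer $R\ge2$ such that the following holds for all
small $\delta>0$. Suppose that $A\times B\subset\Omega$, that $h,k\le\delta$,
and that the box has a bound $t\le\delta hk$. Then

(a) $p=p_0+hx(p)u+O(\delta h)$ on $A$, and $q=q_0+ky(q)v+O(\delta k)$ on $B$;

(b) there is a polynomial $F$ of degree at most $R$ in each variable, vanishing
on the boundary of the unit square, such that on $A\times B$
\[ \cD s/t=F(x,y)+O(\delta(1+\|F\|)). \]
\end{lem}
{\bf Proof.} Put $H=D_pD_qc(p_0,q_0)$. For points within $O(\delta)$ of $p_0$
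and $q_0$ respectively, integration gives
\begin{equation}\label{hess}
\gamma(p,p';q,q')=(p-p')^T(H+O(\delta))(q-q').
\end{equation}
Within the box, $|\gamma|\le2t$. Taking $(p_1,p_0;q_1,q_0)$ we find
$u^THv=O(\delta)$. As $H$ is uniformly nonsingular, $|(u^\perp)^THv|$ and
$|u^THv^\perp|$ are bounded below. Taking $(p,p_0;q_1,q_0)$ we find
$(p-p_0)^THv=O(\delta h)$. This proves (a) for $A$, and $B$ is symmetric.

Regard $\lambda=(p_0,q_0,u,v,h,k)$ as a parameter. Let $\Sigma$ be the compact
set of parameters with $(p_0,q_0)\in\Omega$, $|u|=|v|=1$, $u^THv=0$ and $h=k=0$.
When $\delta$ is small, our $\lambda$ lies in any prescribed neighbourhood of
$\Sigma$. The function
\[ k^{-1}\gamma(p_0+\xi u+\phi u^\perp,\,p_0;\;q_0+kv,\,q_0) \]
is analytic in $(\lambda,\xi,\phi)$, also at $k=0$. It vanishes for
$\xi=\phi=0$, and near $\Sigma\times\{(0,0)\}$ its $\phi$-derivative is bounded
away from zero. By the implicit function theorem its zeros form a curve
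$\hat p(\xi)=p_0+\xi u+\phi(\lambda,\xi)u^\perp$, with $\phi$ analytic near
$\Sigma\times\{0\}$. At a point $p\in A$ the function is at most $2t/k$ in
modulus. So $\hat p=\hat p(hx(p))$ satisfies $|p-\hat p|=O(t/k)=O(\delta h)$.
In the same way we obtain a curve $\hat q(\zeta)$, and $\hat q=\hat q(ky(q))$
satisfies $|q-\hat q|=O(t/h)$.

Up to a function of $p$ and a function of $q$, the difference
$c(p,q)-c(\hat p,\hat q)$ equals
$\gamma(p,\hat p;q,q_0)+\gamma(\hat p,p_0;q,\hat q)$.
By (\ref{hess}) and (a) this is
\[ y(q)\,k(p-\hat p)^THv+x(p)\,hu^TH(q-\hat q)+O(\delta t). \]
Let $E(\xi,\zeta)$ be $c(\hat p(\xi),\hat q(\zeta))$ with all Taylor terms of
degree at most one in $\xi$, or at most one in $\zeta$, removed. We have shown
that
\begin{equation}\label{core}
\cD s=\cD[E(hx,ky)]+O(\delta t).
\end{equation}

Let $E_n$ be the homogeneous part of $E$ of degree $n$. Apply (\ref{dom}) to
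$E(z\xi,z\zeta)=\sum E_n(\xi,\zeta)z^n$, with parameters
$(\lambda,\xi,\zeta)$ near $\Sigma\times[0,1]^2$. This determines $R$, which we
may take to be at least 2. Substituting $z=\max(h,k)\le\delta$, $\xi=hx/z$ and
$\zeta=ky/z$ gives
\[ \sum_{n>R}|E_n(hx,ky)|=O(\delta)\max_{l\le R}|E_l(hx,ky)|=O(\delta\|E^*\|),\]
where $E^*(x,y)=\sum_{l\le R}E_l(hx,ky)$. Put $F=\cD E^*/t$. The polynomial
$E^*$ lies in the span of the monomials $x^iy^j$ with $2\le i,j\le R$.
On this space $\cD$ is injective, since it does not change the derivative
$\partial_x^2\partial_y^2$. Hence $\|E^*\|=O(t\|F\|)$, and (b) follows from
(\ref{core}). Q.E.D.

\medskip\noindent
{\bf Remark.} The number $t$ may be smaller than any fixed power of $h$ and $k$.
An ordinary Taylor estimate would therefore not suffice in place of (\ref{dom}).

\section{Splitting a box.}

With the parameters (\ref{par}), put
\[ \delta=K^{-4R-8},\qquad\rho=\delta^6 . \]
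We call a box \emph{small} if $\diam A,\diam B\le\rho$ and we are in one of two
situations. In each we define the \emph{width} $S$ of the box.
\begin{itemize}
\item[(i)] The cost is as in Lemma 5 and $A\times B\subset\Omega$.
Here $S=\diam A\cdot\diam B$.
\item[(ii)] $c(p,q)=|p-q|$, and $1/2\le|p-q|\le3$ on the box. Here $S$ is the
oscillation of $c$ on the product of the convex hulls of $A$ and $B$, and we
take $R=2$.
\end{itemize}
In both situations $S=O(1)$, the oscillation is $O(S)$, and passing to a sub-box
does not increase $S$.

\begin{prop}
Let a small box of size $n$, width $S$ and bound $t$ be given. In time
$K^{O(1)}n\log n$ one can cover its arcs of slack at most $\rho t$ by sub-boxes
of total size $O(Dn)$, each of which has either the bound $t/\sqrt K$
(first type) or width at most $S/\sqrt K$ (second type).
The second type occurs only if $S\ge t$.
\end{prop}
{\bf Proof.} By Lemma 1 with $\omega=t/(6\sqrt K)$, a box of oscillation
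$O(t/K)$ can be replaced by a box of the first type.

\smallskip
\emph{Step 1: a bilinear approximation.} Fix an arc $(p_0,q_0)$ of the box.
We compute a number $T$ comparable to $S$ and, if $T>0$, bounded vectors $P,Q$
with
\begin{equation}\label{bil}
\gamma(p,p_0;q,q_0)=T\big(\langle P(p),Q(q)\rangle+O(\rho)\big).
\end{equation}
In situation (i) take $T=hk$, $P=(p-p_0)/h$ and $Q=H(q-q_0)/k$, where $h,k$ are
the diameters and $H=D_pD_qc(p_0,q_0)$.

In situation (ii) we may assume by symmetry that $A$ reaches at least as far
from the line $p_0q_0$ as $B$ does. Place $q_0$ at the origin and $p_0$ on the
positive first axis. Write $p=|p|(\cos\varphi,\sin\varphi)$ and $q=(z_1,z_2)$,
and put
\[ \theta=\max_A|\varphi|=O(\rho),\qquad
   T=\max_B\,(\theta|z_2|+\theta^2|z_1|). \]
Our assumption gives $z_2=O(\theta)$. If $T=0$, then $B=\{q_0\}$ or all points
are collinear, and $S=0$. Let $T>0$. With
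$z_\parallel=z_1\cos\varphi+z_2\sin\varphi$ and
$z_\perp=z_2\cos\varphi-z_1\sin\varphi$ we have
\[ |p-q|-|p|=-z_\parallel+\frac{z_\perp^2}{|p-q|+|p|-z_\parallel}. \]
The denominator is $2|p_0|+O(\rho)$. Moreover $z_\perp-z_2=O(\rho\theta)$ and
$|z_\perp|,|z_2|\le T/\theta$, so that $z_\perp^2=z_2^2+O(\rho T)$ and
$z_2^2=O(T)$. Subtracting the same identity for $p_0$, we get
\[ \gamma(p,p_0;q,q_0)=-z_2\varphi+z_1\varphi^2/2+O(\rho T). \]
This is (\ref{bil}) with $\xi=\varphi/\theta$, $P=(\xi,\xi^2)$ and
$Q=(-\theta z_2,\theta^2z_1/2)/T$. The estimates hold on the convex hulls, so
$S=O(T)$. Let $Q^*$ be the vector of a sink at which $T$ is attained, so that
$|Q_1^*|+2|Q_2^*|=1$. On the hull of $A$ the variable $\xi$ fills a subinterval
of $[-1,1]$ of length at least 1. Hence $T=O(S)$ as well.

\smallskip
\emph{Step 2: the case $T\le t/\delta$.} If $T\le t/K$, the box itself has
oscillation $O(t/K)$. Otherwise apply Lemma 2 to $s/T$ with $\kappa=\delta/K$.
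Since $K\rho\le\kappa^3$, its hypothesis holds, and all arcs with $s\le\rho t$
are covered. The resulting boxes have oscillation $O(\kappa T)=O(t/K)$.

From now on $T>t/\delta$, which implies $S\ge t$.

\smallskip
\emph{Step 3: situation (ii).} By (\ref{bil}), $\xi(Q_1^*+Q_2^*\xi)=O(\delta)$
on $A$. The values of $\xi$ therefore lie in two intervals of length
$O(\sqrt\delta)$. Split $A$ accordingly. On the hull of each part, $\xi$ stays
in the same interval. By (\ref{bil}) both boxes have width
$O(\sqrt\delta\,T)$, and so they are of the second type.

\smallskip
\emph{Step 4: situation (i).} Lemma 5 applies, and we use its notation.
A \emph{slice} of $A$ or $B$ is the set of its points in one interval of level
$m$. By part (a), a sub-box one of whose sides lies in a slice has width
$O(S/K)$ and is of the second type. So we are done if $A$ or $B$ has at most
$2R$ nonempty slices.

Otherwise each side has $R+1$ points whose coordinates are $1/K$ apart.
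Since $|\cD s|\le4t$, interpolation at these points gives
$\|F\|\le O(K^{2R})(1+\delta\|F\|)$, and thus $\|F\|=O(K^{2R})$.
Hence $\sigma=s/t$ has the form (\ref{model}) with error $O(\delta K^{2R})$,
where
\[ f_0=\cD_1\sigma(\cdot,q_0),\quad f_1=\cD_1\sigma(\cdot,q_1)-f_0,\quad
   g_0=\sigma(p_0,\cdot),\quad g_1=\sigma(p_1,\cdot)-g_0 . \]
These four functions are bounded and can be evaluated directly. We never need
to compute $F$.

Group the sources of each slice by rounding $(x,f_0,f_1)$ to multiples of
$\delta$, and group the sinks in the same way. There are $K^{O(1)}$ groups, and
on a product of two groups $\sigma$ varies by $O(\delta K^{2R})$. By testing one
arc in each product we find a union $Z$ of such products which contains all arcs
with $\sigma\le\rho$ and on which $\sigma=O(\delta K^{2R})$.

Form a bipartite graph with vertices $(p,J)$ and $(q,I)$, where $I,J$ run over
the intervals of level $m$. Each arc $(p,q)\in Z$ gives an edge between
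$(p,J_m(q))$ and $(q,I_m(p))$. The matchings of this graph are exactly the
spread subgraphs of $Z$. Vertices with the same interval and the same group have
the same neighbours, so a minimum vertex cover contains all or none of them.
It can therefore be found by one minimum cut computation on $K^{O(1)}$ weighted
vertices.

Suppose that this cover has at most $Dn$ vertices. For each $J$, take the
product of $\{p:(p,J)\text{ is in the cover}\}$ with the slice of $B$ in $J$.
Proceed symmetrically for each $I$. These boxes cover $Z$, are of the second
type, and have total size at most $(D+1)n$.

Suppose instead that the cover is larger. By K\"onig's theorem $Z$ has a spread
subgraph with more than $Dn$ edges. Lemma 4 gives
$\|F_{xxyy}\|=O(\delta K^{4R+5})=O(K^{-3})$. A polynomial which vanishes on the
boundary of the square is determined by this derivative, so $\|F\|=O(K^{-3})$.
Consequently
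\[ \sigma=f_0+g_0+\langle(x,f_1),(g_1,y)\rangle+O(K^{-3}). \]
Lemma 2 with $\kappa=1/K$ now yields boxes on which $s$ has oscillation
$O(t/K)$.

Apart from finding diametral pairs, which takes time $O(n\log n)$, all the steps
take time $K^{O(1)}n$. Q.E.D.

\section{Computing the level sets.}

{\bf Proof of Theorem 1.} Choose $a=\lfloor L^{1/(2R+8)}\rfloor$ and put
$\Lambda=1/\rho$. Then $m\le\sqrt L$, so that $K$ and $\Lambda$ are
$2^{O(\sqrt L\log L)}$.

We first cover the arcs by small boxes. For a cost of kind (B) we use all pairs
of squares of a grid whose squares have diameter $\rho$. For kind (A) we use a
simple form of the well-separated pairs of \cite{CK}. For $0\le i\le i_0$, where
$i_0=O(L)$, take a grid with squares of diameter $\rho2^{-i}$. Use the pairs of
squares between which all distances lie in $[2^{-i-1},3\cdot2^{-i}]$. They cover
all arcs of length at least $2^{-i_0}$. After a translation, and after
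multiplying lengths by $2^i$ and slacks by $2^{ir}$, each pair gives a small
box. Indeed, for $r=1$ we are in situation (ii). For $r\ne1$ we are in situation
(i) with $\Omega=\{|p|\le1,\ 1/2\le|p-q|\le3\}$, because the Hessian of $|z|^r$
has the eigenvalues $r|z|^{r-2}$ and $r(r-1)|z|^{r-2}$. The small boxes have
total size $O(NL\rho^{-2})$.

The shorter arcs are covered by pairs of equal or adjacent squares of side
$2^{-i_0}$. We choose $i_0$ so that these boxes have oscillation at most
$\tau/6$. To each of them we apply Lemma 1 with $6\omega=2^j\tau$, for all
$j\ge0$ with $2^j\tau\le t_0$. We output the results, together with $X\times Y$
with the bound $t_0$. Every short arc then lies in a box whose bound is at most
$12\max\{s,\tau\}$.

Give each small box the bound $t_0$ and apply Proposition 1 recursively.
A box of the second type inherits the bound of its parent. The recursion stops
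when the bound, in the original units, is at most $\tau$. We output all boxes
that occur. An arc can be followed down the recursion until it reaches a box
with $t\le\tau$ or $\rho t<s(p,q)$. This box satisfies
$t\le\Lambda\max\{s(p,q),\tau\}$.

On any branch there are $O(L/\log K)$ steps of the first type, since
$t_0/\tau\le2^{4L}$. The same is true of the second type, since the width is
initially $O(1)$ and is at least $\tau$ before every such step. Each level of
the recursion multiplies the total size by $O(D)$. The total size and the
running time are therefore at most
\[ N(KL)^{O(1)}D^{O(L/\log K)}=N(KL)^{O(1)}2^{O(L/\log a)}=N2^{O(L/\log L)}.\]
Q.E.D.

\section{The primal-dual algorithm.}

We use Theorem 1.1 of \cite{BCK}, the deterministic version of \cite{CKL}:
\emph{in a network with $E$ edges, integer demands and capacities bounded by
$U'$, and integer costs bounded by $C'$ in absolute value, a minimum-cost flow
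can be computed in time $E^{1+o(1)}\log U'\log C'$} (where $U',C'\ge2$).
The flow may be taken integral. Optimal vertex potentials are given by the
distances in the residual network from an added root, joined to all vertices at
cost zero. They are obtained by a second call, in which the root sends one unit
to every vertex, since every edge used by that flow is tight for the distances.

\medskip\noindent
{\bf Proof of Theorem 2.} Take $L=2\log_2(N/\varepsilon)+O(1)$ so large that
$2\Lambda\tau\le\varepsilon$. Start with $\alpha=\beta=0$ and $t_0=1$, and
repeat the following round.

Compute the boxes of Theorem 1. For the $i$th box introduce a new vertex, with
edges of cost
\[ c_i=\tau\big(\lceil t_i/(\Lambda\tau)\rceil-1\big) \]
from the sources in $A_i$, and edges of cost zero to the sinks in $B_i$.
Let $\tilde s(p,q)$ be the least $c_i$ among the boxes containing $(p,q)$.
We have $0\le c_i<t_i/\Lambda\le c_i+\tau$, and $c_i=0$ if
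$t_i\le\Lambda\tau$. Theorem 1 thus gives
\begin{equation}\label{sand}
0\le\tilde s\le s\le\Lambda(\tilde s+\tau),\qquad\tilde s\le t_0/\Lambda .
\end{equation}
Route the supplies to the demands at minimum cost in this network, whose costs
are integer multiples of $\tau$. Pairing incoming with outgoing flow at the new
vertices gives an integer plan $\pi$ which is optimal for the cost $\tilde s$.
Let $V$ be its value. The potentials give optimal dual variables
$\alpha',\beta'$ for $\tilde s$.

If $V\le\tau W$, we stop. The cost of $\pi$ then exceeds the dual value of
$\alpha,\beta$ by $\sum\pi s\le2\Lambda\tau W\le\varepsilon W$.
Otherwise we add $\alpha',\beta'$ to $\alpha,\beta$. Feasibility is preserved,
because $\alpha'+\beta'\le\tilde s\le s$.

Let $G$ be the optimal cost minus the dual value before the update.
Equivalently, $G$ is the optimal value for the cost $s$. By (\ref{sand}),
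\[ \tau W<V\le G\le\Lambda(V+\tau W)<2\Lambda V . \]
The update replaces $G$ by $G-V\le(1-1/(2\Lambda))G$. Initially $G\le W$, so
there are at most $2\Lambda\ln(1/\tau)+1$ updates.

It remains to check the hypothesis on $t_0$. Given $p$ and $q$, choose arcs
$(p,q')$ and $(p',q)$ used by $\pi$. On these arcs
$\alpha'+\beta'=\tilde s\ge0$. Therefore
\[ \alpha'(p)+\beta'(q)\ge-\alpha'(p')-\beta'(q')\ge-t_0/\Lambda . \]
So we may replace $t_0$ by $(1+1/\Lambda)t_0$ after each update, and
$t_0\le2\tau^{-2}\le2^{3L}$ throughout.

We perform $O(\Lambda L)$ rounds, on networks with $N2^{O(L/\log L)}$ edges,
capacities at most $W$ and integer costs $2^{O(L)}$. This gives the stated
time. Q.E.D.

\medskip\noindent
{\bf Proof of Corollary 1.} For (a), scale the points by $1/(2\Delta)$ and take
$\varepsilon=1/(2W(2\Delta)^r)$. In the original units the plan has integer cost
and is within $1/2$ of the optimum, which is an integer.

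For (b) we use a standard estimate of the optimum (compare \cite{ACX}).
Let $\lambda$ be the least number such that, when points at distance at most
$\lambda$ are joined, supply equals demand in every component. It is found in
time $O(N\log N)$ from a Euclidean minimum spanning tree. The case $\lambda=0$
is trivial. Otherwise the optimum lies between $\lambda^r$ and $W(N\lambda)^r$.
So an optimal integer plan uses no arc longer than $\lambda'=W^{1/r}N\lambda$.
The components for the threshold $\lambda'$ can thus be solved separately, and
their diameters are at most $N\lambda'$. Apply Theorem 2 to each of them with
accuracy $\varepsilon/(W^2N^{2r})$. The total error is at most
$\varepsilon\lambda^r$. Q.E.D.

\section{Two examples.}

The first example shows why we have avoided Voronoi diagrams. The \emph{cell}
of a sink $q$ is the set of points $z$ at which $q$ minimizes
$|z-q|^r-\beta(q)$.

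\begin{prop}
For every $r>2$ and every $n$ there are $3n+2$ weighted sinks in the plane,
$n$ of which have cells with at least $n$ connected components each.
\end{prop}
{\bf Proof.} Let $\theta>0$ be small. Take the sinks $(i\theta,\pm1)$,
$0\le i\le n$, with $\beta=1$, and the sinks $q_j=(0,j\theta^3/n)$,
$1\le j\le n$, with $\beta=-\theta^2/8$. At a point $(i\theta,y)$ the first
family attains the value $\big||y|-1\big|^r-1$, which is less than the value of
every $q_j$. So the cell of $q_j$ misses these $n+1$ vertical lines.
At $((i+\frac12)\theta,j\theta^3/n)$, $0\le i<n$, the first family gives at
least $\theta^2/4-2\theta^3$. The best member of the second family is $q_j$, and
it gives at most $\theta^2/8+(n\theta)^r$. Since $r>2$, these $n$ points belong
to the cell of $q_j$ when $\theta$ is small. Q.E.D.

\begin{prop}
For every $r>2$, Theorem 1 fails for the cost $|p-q|^r$ in $\mathbb R^3$.
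There are instances with $L=O(\log N)$ in which the boxes must have total size
$\Omega(N^{4/3})$, even if $\Lambda=N$ is allowed.
\end{prop}
{\bf Proof.} We use Elekes's configuration of points and lines. Index the
sources by integers $1\le x\le n$, $1\le y\le2n^2$, and the sinks by integers
$1\le a\le n$, $1\le b\le n^2$. Then $N=3n^3$. Call an arc an \emph{incidence}
if $y=ax+b$. There are $n^4$ incidences, and two sinks are incident to at most
one common source. With $\mu=(r-2)/(2r-2)>0$, $z=y-\mu x^2$ and
$z'=-\mu a^2-\mu b/(r-1)$, put
\[ p=(\theta x,\ \theta^3\mu xy,\ -\theta^2z),\qquad
   q=(-\theta^3\mu ab,\ \theta a,\ 1+\theta^2z'). \]
Up to an error $\theta^6n^{O(1)}$,
\[ |p-q|^2=1+\theta^2(x^2+2z+a^2+2z')
   +\theta^4\big((z+z')^2+2\mu ax(b-y)\big). \]
Raising this to the power $r/2$ and collecting the terms which depend on only
one of the points, we find
\[ |p-q|^r=\alpha(p)+\beta(q)+\tfrac12r\mu\,\theta^4(y-ax-b)^2
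   +O(\theta^6n^{O(1)}). \]
Take $\theta=n^{-C}$ with $C$ large, put $\tau=\theta^5$, and lower $\alpha$ by
the error bound. The dual variables are then feasible, the incidences have slack
at most $\tau$, and all other arcs have slack greater than $N\tau$. So the
incidences must be covered by boxes which consist of incidences only. Such a box
has just one source or just one sink. The total size is therefore at least
$n^4$. Q.E.D.

\medskip\noindent
{\bf Remark.} The same configuration, with the planar cost $(y-ax-b)^2$, shows
that the assumption on $D_pD_qc$ in (B) cannot simply be omitted.

\section{Summary.}

For every positive power of the Euclidean distance, and for every analytic cost
with nonsingular mixed Hessian, we have described the level sets of the slack in
the plane by boxes of almost linear total size. This gives an almost linear
algorithm for the transportation problem with polynomially bounded masses, at
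any inverse polynomial accuracy. It is exact for even powers and polynomially
bounded integer data. The bounds are asymptotic, and we make no claim about
practical performance. The dependence on the accuracy is $\varepsilon^{-o(1)}$
rather than logarithmic, and the algorithm is not strongly polynomial.

\begin{thebibliography}{99}
\bibitem{ACX} P. K. Agarwal, H.-C. Chang, A. Xiao, Efficient algorithms for
geometric partial matching, arXiv:1903.09358.
\bibitem{AES} P. K. Agarwal, A. Efrat, M. Sharir, Vertical decomposition of
shallow levels in 3-dimensional arrangements and its applications,
SIAM J. Comput. 29 (1999).
\bibitem{AFPVX} P. K. Agarwal, K. Fox, D. Panigrahi, K. R. Varadarajan, A. Xiao,
Faster algorithms for the geometric transportation problem, arXiv:1903.08263.
\bibitem{AV} D. S. Atkinson, P. M. Vaidya, Using geometry to solve the
transportation problem in the plane, Algorithmica 13 (1995).
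\bibitem{BCK} J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng,
M. Probst Gutenberg, S. Sachdeva, A. Sidford, A deterministic almost-linear time
algorithm for minimum-cost flow, FOCS 2023, arXiv:2309.16629.
\bibitem{CCCK} S. Cabello, S.-W. Cheng, O. Cheong, C. Knauer, Geometric matching
and bottleneck problems, SoCG 2024.
\bibitem{CK} P. B. Callahan, S. R. Kosaraju, A decomposition of multidimensional
point sets with applications to $k$-nearest-neighbors and $n$-body potential
fields, J. ACM 42 (1995).
\bibitem{CKL} L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg,
S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time,
FOCS 2022.
\bibitem{EMST} Euclidean minimum spanning trees in three dimensions in
near-linear time, preprint, arXiv:2612.39536.
\bibitem{FM} T. Feder, R. Motwani, Clique partitions, graph compression and
speeding-up algorithms, J. Comput. System Sci. 51 (1995).
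\bibitem{FL} E. Fox, J. Lu, A deterministic near-linear time approximation
scheme for geometric transportation, arXiv:2211.03891.
\bibitem{GR} R. C. Gunning, H. Rossi, Analytic Functions of Several Complex
Variables, Prentice-Hall, 1965.
\bibitem{JP} P. M. Jacobs, J. M. Phillips, Optimizing computational-statistical
runtime for Wasserstein distance estimation, arXiv:2605.20122.
\bibitem{Kai} T. Kaijser, Improving the primal-dual algorithm for the
transportation problem in the plane, arXiv:0908.1649.
\bibitem{KMRSS} H. Kaplan, W. Mulzer, L. Roditty, P. Seiferth, M. Sharir,
Dynamic planar Voronoi diagrams for general distance functions and their
algorithmic applications, arXiv:1604.03654.
\bibitem{LR} N. Lahn, S. Raghvendra, An $\tilde O(n^{5/4})$ time
$\varepsilon$-approximation algorithm for RMS matching in a plane,
arXiv:2007.07720.
\bibitem{Loe} G. Loeper, On the regularity of solutions of optimal
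transportation problems, Acta Math. 202 (2009).
\bibitem{MTW} X.-N. Ma, N. S. Trudinger, X.-J. Wang, Regularity of potential
functions of the optimal transportation problem, Arch. Ration. Mech. Anal. 177
(2005).
\bibitem{Sch} B. Schmitzer, A sparse multiscale algorithm for dense optimal
transport, J. Math. Imaging Vision 56 (2016).
\bibitem{Sha} R. Sharathkumar, A sub-quadratic algorithm for bipartite matching
of planar points with bounded integer coordinates, SoCG 2013.
\bibitem{SA} R. Sharathkumar, P. K. Agarwal, Algorithms for the transportation
problem in geometric settings, SODA 2012.
\bibitem{Yom} Y. Yomdin, Bautin ideals and Taylor domination,
Publ. Mat. 58 (2014), extra volume, 529--541.
\end{thebibliography}
\end{document}
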